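\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{cite}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newcommand{\x}{\mathbf{x}}
\newcommand{\g}{\mathbf{g}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\G}{\mathcal{G}}

\title{\LARGE\bf Short Proofs of One-Shot Collision-Free Circular
Formation for Point-Sized Agents}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This article concerns point-sized agents that start at distinct
positions strictly inside a circle and must reach distinct points of
the circle along straight lines. Kumar and Ratnoo proved that goals
computed once, from the convex layers of the initial positions, lead to
no collision when the agents start together at a common speed. Here the
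problem is solved without convex layers, search spaces, optimization or
conflict resolution: every agent turns its outward radial heading by
the same small angle. The resulting paths are pairwise disjoint, so the
guarantee holds for arbitrary speeds and delays. The paths are found by
one sort, and their lengths can be made arbitrarily close to the
shortest possible. The collision avoidance theorem for the convex
layers policy itself is also proved in full, under its original
hypotheses, from the equation of a perpendicular bisector.
\end{abstract}

\section{Introduction}

Moving a swarm onto an enclosing circle is a basic step in
encirclement, perimeter monitoring and pattern formation. The shortest
route for each agent is radial. This choice fails in just one
situation: agents that start on the same radius are sent to the same
goal.

Distributed solutions rely on repeated observation of the swarm
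\cite{DK,FPSV}. In \cite[Sec.~3.3]{FPSV}, robots on a common radius are
separated one after another by lateral moves that are small relative to
the angular gaps, and only afterwards move outward. The recent
algorithm in \cite{MSS} also works in observation cycles, and forms a
regular polygon while minimizing the largest distance travelled. For
prescribed goal positions, assignment and trajectory generation are
treated jointly in \cite{CAPT}.

The closest work is that of Kumar and Ratnoo \cite{KR}, whose main
result can be stated in two forms. The general form says that, for
every initial configuration, distinct goals can be computed once so
that straight motion at a common speed is collision-free. The specific
form, Theorem~3 of \cite{KR}, says that the goals of their convex
layers policy have this property. Their argument locates each goal by a
four-case Lagrange multiplier analysis and resolves coincident goals.
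It then derives a distance inequality from a three-case decomposition
of an angle, and applies it to arrival times.

This article proves both forms. The two proofs are independent of each
other and use no result of \cite{KR}. The contributions are as follows.
\begin{enumerate}
\item The general form follows from the heading rule
$\psi_i=\phi_i+\varepsilon$, where $\phi_i$ is the polar angle of the
$i$th agent and $\varepsilon>0$ is small enough for the given
configuration (Theorem~\ref{th:deflect}). Time plays no part in the
proof. The conclusion is stronger than in \cite{KR}: the paths are
disjoint, and each is within a factor $1/\cos\varepsilon$ of the
shortest.
\item The specific form, including the distinctness of the goals and
the degenerate layers, follows from one linear inequality and the
equation of a bisector (Theorem~\ref{th:layers}).
\end{enumerate}

Section~\ref{sec:prelim} recalls the geometric notions, and
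Section~\ref{sec:problem} states the problem. The proofs are in
Section~\ref{sec:main}. Section~\ref{sec:examples} gives two examples,
and Section~\ref{sec:conclusion} concludes.

\section{Preliminaries}\label{sec:prelim}

This section is needed only for Theorem~\ref{th:layers}. Let
$\x_1,\dots,\x_n\in\mathbb{R}^2$ be distinct points.

\subsection{Convex Layers}

\begin{definition}[\cite{Chazelle,KR}]
The layer $L_1$ is the set of vertices of the convex hull of the
points. Deleting $L_1$ and repeating gives $L_2,\dots,L_M$. If at some
stage the remaining points are collinear, which includes the case of
one or two points, they together form the last layer $L_M$. That layer
is then called degenerate.
\end{definition}

By construction, $L_k\subset\operatorname{Conv}(L_m)$ whenever
$k\ge m$.

\subsection{Search Space}

\begin{definition}[\cite{KR}]
Let $\x_i\in L_m$. If $L_m$ is not degenerate, the search space of
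$\x_i$ is the wedge
\[
SS(\x_i)=\{\x_i+a\mathbf{n}+b\mathbf{n}' : a,b\ge0\},
\]
where $\mathbf{n},\mathbf{n}'$ are the outward normals of the two edges
of $\operatorname{Conv}(L_m)$ at $\x_i$. If $\operatorname{Conv}(L_m)$
is a segment, then $SS(\x_i)$ is the perpendicular line through $\x_i$
for an intermediate point. For an endpoint it is the closed half-plane
bounded by that line and facing away from the segment. If
$L_m=\{\x_i\}$, then $SS(\x_i)=\mathbb{R}^2$.
\end{definition}

An outward normal at $\x_i$ has a nonpositive inner product with
$\mathbf{y}-\x_i$ for every $\mathbf{y}\in\operatorname{Conv}(L_m)$.
The same is true of nonnegative combinations of such normals, and of
the directions allowed in the degenerate cases. Hence, for
$\x_i\in L_m$ and $\x_j\in L_k$ with $k\ge m$,
\begin{equation}\label{eq:normal}
\langle \g-\x_i,\ \x_j-\x_i\rangle\le0
\qquad\text{for all }\g\in SS(\x_i).
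\end{equation}

\section{Circular Distribution Problem}\label{sec:problem}

Let $\C$ be the circle of radius $R$ about the origin, and write
$\e(\phi)=(\cos\phi,\sin\phi)$. The $i$th of $n$ agents starts at
\[
\x_i=r_i\e(\phi_i),\qquad 0\le r_i<R,\quad 0\le\phi_i<2\pi,
\]
where $\phi_i=0$ if $r_i=0$. The setting is that of \cite{KR}:
\begin{enumerate}[label=(A\arabic*)]
\item The agents are points, and their initial positions are distinct
and known to a planner.
\item Each agent receives a goal $\g_i\in\C$, follows the segment from
$\x_i$ to $\g_i$, called its path, and stays at $\g_i$.
\item All agents start at time $0$ and move at the same constant speed
$v>0$.
\end{enumerate}
The task is to compute, from the initial positions alone, distinct
goals such that no two agents ever occupy the same point at the same
time. Since $\x_i$ is strictly inside $\C$, every ray from $\x_i$ meets
$\C$ exactly once. Thus a heading determines a goal, and a path meets
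$\C$ only at its goal. The distance from $\x_i$ to $\C$ is $R-r_i$.

\section{Main Results}\label{sec:main}

The first subsection solves the problem directly. The second treats the
policy of \cite{KR}.

\subsection{Proposed Goal Assignment Policy}

Let $\Delta>0$ be the smallest gap between cyclically consecutive
\emph{distinct} values among $\phi_1,\dots,\phi_n$, with $\Delta=2\pi$
if there is only one value. The $i$th agent is given the heading
\begin{equation}\label{eq:rule}
\psi_i=\phi_i+\varepsilon,\qquad
0<\varepsilon<\min\{\Delta,\pi/2\},
\end{equation}
with the same $\varepsilon$ for all agents.

\begin{theorem}\label{th:deflect}
Under \textup{(A1)} and \textup{(A2)}, the paths given by
\eqref{eq:rule} are pairwise disjoint. Hence the goals are distinct and
no collision occurs, whatever the speeds and starting times. Moreover,
\begin{equation}\label{eq:length}
\|\g_i-\x_i\|\le\frac{R-r_i}{\cos\varepsilon},\qquad i=1,\dots,n.
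\end{equation}
\end{theorem}

\begin{proof}
The points of the $i$th path have the form
\begin{equation}\label{eq:ray}
r_i\,\e(\phi_i)+s\,\e(\phi_i+\varepsilon),\qquad s\ge0.
\end{equation}
Let $i\ne j$.

\emph{Case 1: $\phi_i=\phi_j$.} Then $r_i\ne r_j$. The two unit vectors
in \eqref{eq:ray} are linearly independent, so the paths lie on
different parallel lines.

\emph{Case 2: $\phi_i\ne\phi_j$.} By \eqref{eq:ray}, the paths lie in
the sectors with polar angles $[\phi_i,\phi_i+\varepsilon]$ and
$[\phi_j,\phi_j+\varepsilon]$. As $\varepsilon<\Delta$, these sectors
share only the origin. The point \eqref{eq:ray} is the origin only if
$r_i=s=0$, and at most one agent starts there.

Finally, the inner product of \eqref{eq:ray} with $\e(\phi_i)$, taken
at the goal, gives
$r_i+\|\g_i-\x_i\|\cos\varepsilon=\langle\g_i,\e(\phi_i)\rangle\le R$.
\end{proof}

\begin{remark}
The outermost agent at each polar angle may keep its radial heading.
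Case~2 is unchanged. In Case~1, the deflected paths touch the common
radius only at their starting points, which lie behind that agent. With
this variant, all paths are exactly shortest when the polar angles are
distinct.
\end{remark}

\subsection{Collision Avoidance for the Convex Layers Policy}

Put $\G_i=SS(\x_i)\cap\C$. This set is compact and nonempty, because
$SS(\x_i)$ is closed and contains a ray from $\x_i$. The convex layers
policy \cite[Algorithm~2]{KR} fixes $\delta\in(0,1)$ and treats the
agents one at a time, from $L_M$ out to $L_1$, as follows.
\begin{enumerate}
\item Agent $i$ is offered a point of $\G_i$ nearest to $\x_i$. If that
point is unassigned, it becomes $\g_i$.
\item Otherwise, the goals already assigned cut the arc $\G_i$ into
subarcs. The goal $\g_i$ is obtained by moving the offered point a
fraction $\delta$ along the longest subarc that ends at it, clockwise
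in case of a tie.
\end{enumerate}

\begin{theorem}\label{th:layers}
Under \textup{(A1)--(A3)}, the following hold.
\begin{enumerate}[label=\textup{(\alph*)}]
\item The convex layers policy gives distinct goals $\g_i\in\G_i$.
\item For any distinct goals $\g_i\in\G_i$, no two agents collide.
\end{enumerate}
In particular, Theorem~3 of \cite{KR} holds.
\end{theorem}

\begin{proof}
(a) A degenerate layer is treated first. Its search spaces are pairwise
disjoint, as their projections onto its line are, so Step~2 is not
needed there. Every other $\G_i$ is cut out by a wedge of positive
opening with apex inside $\C$, and so is an arc of positive length.
Step~2 then returns an interior point of a subarc. That point lies in
$\G_i$ and is unassigned.

(b) Suppose that agents $i\ne j$ are both at $\z$ at time $t$, where
$\x_i\in L_m$, $\x_j\in L_k$ and $k\ge m$. If $\z$ were on $\C$, it
would be the goal of both. Thus neither agent has stopped, and
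$\|\z-\x_i\|=vt=\|\z-\x_j\|$. Squaring gives the equation of the
perpendicular bisector,
\begin{equation}\label{eq:bisector}
\langle\z-\x_i,\ \x_j-\x_i\rangle=\tfrac12\|\x_j-\x_i\|^2>0.
\end{equation}
Since $\z-\x_i$ is a nonnegative multiple of $\g_i-\x_i$, this
contradicts \eqref{eq:normal}.
\end{proof}

\begin{remark}\label{rem:nearest}
The proof never uses which point of $\G_i$ is offered in Step~1. The
formula for that point \cite[Theorem~1]{KR} can also be obtained
without multipliers. The quantity
\[
\|R\e(\phi)-\x_i\|^2=R^2+r_i^2-2Rr_i\cos(\phi-\phi_i)
\]
is nondecreasing in the angular distance between $\phi$ and $\phi_i$,
measured in $[0,\pi]$. On a closed arc it is therefore least at
$R\e(\phi_i)$ if the arc contains that point, and at the angularly
nearer endpoint otherwise.
\end{remark}

\begin{remark}
Suppose that the agents of $L_m$ move at speed $v_m$, where
$v_1\ge\dots\ge v_M>0$. Then $\|\z-\x_i\|\ge\|\z-\x_j\|$ in part (b),
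the equality in \eqref{eq:bisector} becomes ``$\ge$'', and the
contradiction remains. This covers the layer-dependent speeds mentioned
in \cite[Sec.~IV-D]{KR}.
\end{remark}

\subsection{Computational Complexity}

Count arithmetic and trigonometric operations at unit cost. The gap
$\Delta$ is found by sorting the polar angles, and each heading then
takes one addition. Rule \eqref{eq:rule} therefore costs
$\mathcal{O}(n\log n)$ in the worst case. The bound given in \cite{KR}
is $\mathcal{O}(n^2\log n)$ and comes from constructing the layers.
They can also be constructed in $\mathcal{O}(n\log n)$ time
\cite{Chazelle}, by an algorithm considerably more involved than a
sort.

\subsection{Discussion}

Theorem~\ref{th:deflect} combines two familiar ideas. One is that
points moving in a common generic direction have disjoint paths,
although these paths may be long. The other is the sideways move
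limited by the angular gap, as in \cite{FPSV}. Using one common
direction within each narrow sector merges the sideways and outward
moves into a single segment, which all agents can traverse at once.
Unlike \cite{FPSV}, the present setting has a central planner and does
not ask for equal spacing.

Theorem~\ref{th:layers} concerns the construction of \cite{KR}, and the
geometric reason behind it is the same as there: an agent that leaves a
convex set along an outward normal cannot be intercepted from that set
at equal speed. This principle is classical in pursuit games
\cite{Psh}. The saving lies in using it only at a supposed collision
point, in the linear form \eqref{eq:normal}. That removes the auxiliary
distance theorem with its angle cases. It also covers agents lying on
an edge of an outer layer with no further argument.

As in \cite{KR}, the guarantees are for point-sized agents. No
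prescribed clearance is claimed, and a small $\varepsilon$ places the
goals of agents from a common radius close together.

\section{Illustrative Examples}\label{sec:examples}

\subsection{Example 1}

This example shows that (A3) cannot be dropped from
Theorem~\ref{th:layers}. Let $R=13$ and
\[
\x_1=(5,6),\quad \x_2=(9,6),\quad \x_3=(-5,0),\quad \x_4=(3,4).
\]
The first three points form $L_1$, and their centroid $\x_4$ forms
$L_2$. Agent~4 therefore moves radially. The outward normals at $\x_1$
are $(0,1)$ and $(-3,5)$, so $\G_1$ runs from $(5,12)$, at polar angle
about $67.4^\circ$, to polar angle about $86.4^\circ$. Since
$\phi_1\approx50.2^\circ$, Remark~\ref{rem:nearest} gives
$\g_1=(5,12)$.

The two paths cross at $(5,20/3)$, at distance $2/3$ from $\x_1$ and
$10/3$ from $\x_4$. The agents collide if agent~1 starts late by
$8/(3v)$. For the same configuration $\Delta\approx2.9^\circ$, so
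\eqref{eq:rule} applies with $\varepsilon=1^\circ$. Its paths are
disjoint, and each is less than $0.02\%$ longer than the radial one.

\subsection{Example 2}

Let $\x_i=(r_i,0)$ with $0\le r_1<\dots<r_n<R$ and $n\ge3$. There is a
single, degenerate layer. The convex layers policy sends each
intermediate agent perpendicular to the axis. Its path is longer than
the radial one by the factor $\sqrt{(R+r_i)/(R-r_i)}$, which is
unbounded as $r_i\to R$. Under \eqref{eq:rule} the agents move on
parallel lines, and the factor is at most $1/\cos\varepsilon$ by
\eqref{eq:length}.

\section{Conclusion}\label{sec:conclusion}

For point-sized agents at distinct positions strictly inside a circle,
one common deflection of the radial headings solves the one-shot
circular distribution problem. Agents from the same radius move on
parallel lines, and agents from different radii stay in different
sectors. The paths can be made nearly shortest and are safe under any
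timing. For the convex layers policy of Kumar and Ratnoo, with a common
start and speed, a collision would have to occur on a perpendicular
bisector that the agent on the outer layer never approaches.

\end{document}
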